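# The Generalization Disagreement Equality for SGD, from Every Source of Stochasticity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two runs of SGD disagree on test data about as often as they err, whether they differ in initialization, data order or training set. The known explanation assumes that the ensemble of runs is calibrated, and it does not say why the source of stochasticity hardly matters. We derive all of this from the training dynamics of an overparameterized diagonal network, trained by multi-pass SGD to zero training error on an arbitrary binary task with high-dimensional input noise. With step sizes $c/\sqrt t$ for small $c$ and $n$ training examples, every source gives the equality for a single pair of runs if and only if $c^2\log n\to\infty$. Redrawing an $n^{-1.99}$ fraction of the initial weights already gives the full effect, while an $n^{-2.01}$ fraction gives none. If the features cannot represent the law of the noisy labels, the sources remain interchangeable, and the test error exceeds the disagreement by at most $0.023$ in the limit.

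## 1 Introduction

Train a network to zero training error, change one thing, and train it again. How often do the two networks disagree on new inputs? For a ResNet18 with test error about $0.34$, Jiang et al. (2022) measured $0.354$ after changing the training set, $0.307$ after changing only the initialization, and $0.302$ after changing only the data order. Building on Nakkiran & Bansal (2020), they named the match between error and disagreement the *Generalization Disagreement Equality* (GDE). They proved that it holds in expectation whenever the ensemble of runs is calibrated.

That work leaves three questions open. Why and when does SGD produce a calibrated ensemble? Why is one pair of runs enough? And why are the sources of stochasticity interchangeable?

The last question is especially puzzling. As their Appendix B.6 observes, two data orders look like two datasets early in training. But runs that differ only in initialization see the same example at every step, and they still behave as if they were independent.

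We answer all three questions for diagonal networks, a standard non-convex model of feature learning. The key fact is that **disagreement feeds on itself**. When two runs disagree on a training example, exactly one of them updates. This lowers the correlation between their weights by a fixed factor, which drives further disagreement. Updates made by both runs do not restore the correlation.

Our contributions are the following.

1. We prove that SGD, run to zero training error, satisfies the GDE for a single pair of runs and gives a calibrated ensemble. This holds for all five sources of stochasticity studied by Jiang et al., under one necessary and sufficient condition on the step size (Theorem 3.1).
2. We find how little stochasticity is needed. The critical fraction of redrawn initial weights is $n^{-2}$, and replacing one training example can suffice (Theorem 3.2).
3. For arbitrary features, we compute the limiting error and disagreement and bound their difference on one side by a universal constant (Theorem 4.1).
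4. We extend these results to the cross-entropy loss and to every non-atomic input distribution on $\mathbb R^d$, with no added input noise (Corollary 4.2).

## 2 Related Works

**Explanations of the GDE.** Nakkiran & Bansal (2020) prove the equality for nearest neighbors trained on independent datasets. Kirsch & Gal (2022) stress that calibration is a strong assumption. Jiang et al. (2023) replace it with a combinatorial model in which each run samples a set of features, but they do not derive that model from optimization. Lee et al. (2023) compute disagreement in random-features regression.

Jiang et al. (2022) suggested that the multi-view theory of Allen-Zhu & Li (2023) might explain why the sources behave alike. Our proof supports a variant of this idea: different runs do select different views, but the views on which they differ are the uninformative ones.

**Instability of training.** Summers & Dinneen (2021) found that a one-bit change of the initialization causes as much disagreement as a new seed. Jordan (2024) found that this requires long training, and Kwok et al. (2025) found that early perturbations matter most. Fort et al. (2019) report that data order matters less than initialization at small learning rates. These findings are experimental, and each has a counterpart in our theorems.

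**Interpolating noisy labels.** Max-margin classifiers can overfit benignly (Chatterji & Long, 2021). Shortest programs and minimal or random threshold networks instead reach the nearest-neighbor error under independent label flips (Manoj & Srebro, 2023; Harel et al., 2024). Nakkiran et al. (2019) show in a linear model that fitting noise need not erase an earlier fit.

**Diagonal networks and borrowed tools.** Work on diagonal networks has mainly studied the implicit bias or risk of one run (Woodworth et al., 2020; Pesme et al., 2021; García Malaxechebarría et al., 2026). Their link to multiplicative weights appears in Amid & Warmuth (2020). We use the total-weight potential of Littlestone & Warmuth (1994) and the compression argument of Littlestone & Warmuth (1986). The fact that mistake-driven updates make hard predictions match the moments of the labels underlies herding (Gelfand et al., 2010). The objective in Section 4.1 is a perturbed loss in the sense of Berthet et al. (2020).

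## 3 Every Source of Stochasticity Gives the GDE

**Notations.** Labels are $\pm1$. We write $\mathtt{TestErr}(h)$ for the test error and $\mathtt{Dis}(h,h')$ for the probability that $h$ and $h'$ differ on a test input. Limits are taken as the sample size $n\to\infty$. Limits of random quantities are in probability.

**Data.** Let $(X,Y)$ have any fixed distribution on $\mathcal X\times\{\pm1\}$, and let $\mu(x)=\mathbb E[Y\mid X=x]$. Each input also carries $m$ uninformative *views* $Z$, uniform on $\{\pm1\}^m$ and independent of $(X,Y)$. Let $\mathscr D$ be the law of $(X,Z,Y)$. We take $n^8\le m\le n^A$ for a constant $A$, and have not optimized the exponent 8.

**Network.** Fix features $\psi_1,\psi_2,\ldots:\mathcal X\to[-1,1]$ with $\psi_{2j}=-\psi_{2j-1}$. The classifier is the sign of
$$f(x,z)=\sum_{j\le 2n}u_j^2\,\psi_j(x)+\sum_{j\le m}w_j^2\,z_j .$$
All parameters start as independent standard Gaussians. Training treats features and views alike.

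**Training.** We run SGD with batch size one on the perceptron loss $\frac12\max(0,-yf)$. Thus a step changes nothing unless $yf\le0$, in which case
$$u_j\leftarrow u_j(1+\eta_t\,y\,\psi_j(x)),\qquad w_j\leftarrow w_j(1+\eta_t\,y\,z_j),\qquad \eta_t=\frac{c}{\sqrt{\min(t,n)}} .$$
Each epoch visits the $n$ i.i.d. training examples in a random order. Training stops once an epoch contains no mistake. We assume $1/\log n\le c=c_n\to0$ and put
$$\Lambda_n=c^2\log n .$$

**Sources.** Following Jiang et al., two runs with outputs $h,h'$ may differ in the initialization (`DiffInit`), the order (`DiffOrder`), both of these (`SameData`), the data (`DiffData`), or everything (`AllDiff`). The *ensemble* $\tilde h\in[-1,1]$ is the conditional mean of $h$ given what the runs share.

**Definition 3.1.** The features are *complete* if every bounded $\varphi$ with $\mathbb E[\varphi(X)\psi_j(X)]=0$ for all $j$ vanishes almost surely.

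For example, sines and cosines with rational frequencies are complete for every distribution on $\mathbb R^d$. Let $R_{\rm NN}=\frac12\mathbb E[1-\mu(X)^2]$, the asymptotic nearest-neighbor error of Cover & Hart (1967).

**Theorem 3.1.** *Suppose that the features are complete and $R_{\rm NN}>0$.*

1. *With probability tending to one, SGD stops at zero training error after at most $n$ updates. Moreover $\mathtt{TestErr}(h)\to R_{\rm NN}$.*
2. *For each of the five sources,*
$$\mathtt{Dis}(h,h')-\mathtt{TestErr}(h)\to0\quad\text{if and only if}\quad\Lambda_n\to\infty .$$
3. *If $\Lambda_n\to\infty$, then for each source $\mathbb E(\tilde h(X,Z)-\mu(X))^2\to0$. In particular, the class-wise calibration error of the ensemble tends to zero.*

Far smaller changes have the same effect.

**Theorem 3.2.** *Under the assumptions of Theorem 3.1, let $\Lambda_n\to\infty$ and let both runs use the same orders.*

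1. *Suppose that they share the data, and that the second run redraws each initial parameter independently with probability $n^{-\beta}$. Then $\mathtt{Dis}(h,h')\to R_{\rm NN}$ if $0\le\beta<2$, and $\mathtt{Dis}(h,h')\to0$ if $\beta>2$.*
2. *Suppose that they differ only in that the example visited at a given step $t_0\le n^{1-\delta}$ is redrawn, with $\delta\in(0,1)$ fixed. Let $J$ indicate that at least one run makes a mistake at step $t_0$. Then $\mathtt{Dis}(h,h')-J\,R_{\rm NN}\to0$.*

**Remark.** For a constant $c$, Theorem 3.1 gives
$$\lim_{c\to0}\ \limsup_{n\to\infty}\ \mathbb E|\mathtt{Dis}(h,h')-\mathtt{TestErr}(h)|=0 .$$
Otherwise we could choose a violating sequence with $c\to0$ and $\Lambda_n\to\infty$.

## 4 Disagreement Feeds on Itself

*Proof sketch (full proofs are in the appendices).* After rescaling, the network output is $g_t(x)+\xi$. Here $g_t$ is a combination of features, and the contribution $\xi$ of the views is nearly standard Gaussian.

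*Mistakes balance.* The normalized total weight never increases, so no feature can stay correlated with the labels of the mistakes. Suppose that at $x$ the label is $+1$ with probability $p$, and the prediction is $+1$ with probability $q$. Balancing the two kinds of mistake means $p(1-q)=(1-p)q$, so $q=p$.

*Later epochs change little.* An example that has caused an update never causes another. Only $o(n)$ examples cause updates after the first epoch, and a compression argument shows that these barely affect test predictions.

*Runs decorrelate.* Write the correlation between the noise terms of two runs as $\exp(-S_t)$. When the runs see the same example,
$$S_t-S_{t-1}\approx2\eta_t^2\cdot\mathbf 1[\text{the runs disagree at step }t].$$
A disagreement has probability at least of order $\min(1,\sqrt{S_t})$. So after the first one, and while $S_t$ is bounded, $\sqrt{S_t}$ grows at a rate of order $\eta_t^2$. This rate does not depend on what caused the first disagreement. Since $\sum_{t\le n}\eta_t^2\approx\Lambda_n$, the correlation vanishes when $\Lambda_n\to\infty$.

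**Intuition.** Each doubling of training time refreshes a share of order $c^2$ of the noise. Many doublings therefore erase what the runs had in common. The last few change little, so memorization does not disturb the calibration. One pair of runs suffices because averaging over test inputs already averages over the noise.

### 4.1 A more general result: arbitrary features

Let $\xi\sim N(0,1)$ have distribution function $\Phi$, and let $v(s)=\mathbb E\,\mathrm{sign}(s+\xi)=2\Phi(s)-1$. On the linear span $\mathcal G$ of the features, define
$$L(g)=\mathbb E\max\{0,-Y(g(X)+\xi)\},\qquad L_*=\inf_{\mathcal G}L .$$
Lemma A.3 shows that $v(g)$ converges in $L^2$ to a single function $v_*$ as $L(g)\to L_*$, and that $v_*=\mu$ for complete features. Put
$$e_*=\tfrac12(1-\mathbb E[Yv_*(X)]),\qquad d_*=\tfrac12(1-\mathbb E[v_*(X)^2]),\qquad s_*=v^{-1}(v_*)\in[-\infty,\infty].$$
For standard Gaussians $\xi,\xi'$ with correlation $\rho\in[0,1]$, independent of $X$, put
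$$\Delta(\rho)=\mathbb P\big(\mathrm{sign}(s_*(X)+\xi)\ne\mathrm{sign}(s_*(X)+\xi')\big).$$
Then $\Delta$ is continuous, $\Delta(0)=d_*$ and $\Delta(1)=0$. If $d_*>0$, it is strictly decreasing, because the $\rho$-derivative of $\mathbb P(\xi\le s,\xi'\le s)$ is the joint density at $(s,s)$.

**Theorem 4.1.** *Suppose that $d_*>0$, and that either the features are complete or $|\mu(X)|<1$ almost surely.*

1. *SGD stops as in Theorem 3.1, and $\mathtt{TestErr}(h)\to e_*$.*
2. *For each of the five sources, $\mathtt{Dis}(h,h')\to d_*$ if and only if $\Lambda_n\to\infty$. In that case $\mathbb E(\tilde h-v_*)^2\to0$, and Theorem 3.2 holds with $d_*$ in place of $R_{\rm NN}$.*
3. *Whatever the distribution and the features, $e_*\le d_*+0.023$.*
4. *If $\Lambda_n\to\Lambda<\infty$, the disagreement tends to $\Delta(\exp(-4e_*\Lambda))$ for `DiffOrder` and `DiffData`. It tends to $\Delta(\frac13\exp(-4e_*\Lambda))$ for `SameData` and `AllDiff`.*

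Theorems 3.1 and 3.2 are the case $v_*=\mu$, in which $e_*=d_*=R_{\rm NN}$. Neither the loss nor the presence of input noise is essential.

**Corollary 4.2.** *The theorems above also hold after either of the following changes.*

1. *The loss is $\frac12\log(1+\exp(-yf))$, and the initialization is multiplied by a sufficiently large factor depending on $n$.*
2. *The input is $X$ alone, with any non-atomic law on $\mathbb R^d$, and $z_j$ is the hidden unit $\mathrm{sign}\sin(\Omega_n\langle\omega_j,x\rangle)$. Here the $\omega_j\sim N(0,I_d)$ are independent, frozen and shared by both runs, and $\Omega_n$ is sufficiently large.*

**Caveats.** We do not prove the GDE for ResNets. Our networks are diagonal, the labels are binary, and there is no distribution shift. Each example is memorized in one update, which is much faster than in practice. The limit also hides the small observed gap between same-data and fresh-data disagreement. The scales in Corollary 4.2 are not explicit and may depend on the distribution.

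## 5 Conclusion

In this model, calibration, the single-pair GDE and the equivalence of the sources all follow from the SGD update. Learning from mistakes tunes the hard predictions to the label probabilities, and each disagreement makes the runs less correlated. It remains open whether the same mechanism can be established when the hidden features are trained as well.

## Appendix A: Preliminaries

Throughout, $n$ is large and $x_-=\max(-x,0)$. Given the data and a sequence of updates, each value of $f$ is a nonzero quadratic form in the initialization. Ties $f=0$ therefore have probability zero, and we ignore them.

When discussing one run, we index its examples $(x_t,z_t,y_t)$ by their position in the first epoch. Let $h_t$ be the classifier after step $t$, and let $M_t$ indicate a mistake at step $t$.

### A.1 Normalized weights

Let $a_j$ and $b_j$ be $u_j^2$ and $w_j^2$, divided by the product of $1+\eta_t^2$ over the updates so far. This rescaling does not change the classifier. Put
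$$\gamma_t=\frac{2\eta_t}{1+\eta_t^2}\in[\eta_t,2\eta_t],\qquad \Gamma_t=\sum_{s\le t}\gamma_s,\qquad \tau=\sum_{t\le n}\gamma_t^2 .$$
The sequence $\gamma_t$ is non-increasing. For $t\le n$ we have $c\sqrt t\le\Gamma_t\le4c\sqrt t\le4t\gamma_t$. Also $\tau\le4c^2(1+\log n)=o(\log n)$.

An update multiplies $b_j$ by $1+\gamma yz_j$. It multiplies $a_j$ by $1+\gamma y\psi_j-\eta^2(1-\psi_j^2)/(1+\eta^2)$, which lies in
$$\big[\exp(\gamma y\psi_j(x)-3\gamma^2),\ 1+\gamma y\psi_j(x)\big].\tag{1}$$
Updates occur only when $yf\le0$. Hence **the total weight $Q=\|a\|_1+\|b\|_1$ never increases.**

For $t\le n$ define
$$\sigma_t=\max_{s\le t}\|b_s\|_2,\qquad \bar b_t=\frac{b_t}{\sigma_t},\qquad g_t=\frac1{\sigma_t}\sum_ja_{t,j}\psi_j,\qquad B_t=\frac{\|a_t\|_1}{\sigma_t}.$$
Thus $h_t=\mathrm{sign}(g_t(x)+\langle\bar b_t,z\rangle)$.

**Lemma A.1.** *For each fixed $g\in\mathcal G$ there is a random variable $K_g\ge0$ with $\mathbb EK_g=O(\log n)$ such that, as long as no example has caused two updates,*
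$$\Big|\sum_{\text{updates so far}}\gamma\,y\,g(x)\Big|\le K_g .$$

*Proof.* By (1) and $a_j\le Q_0$, we have $\sum\gamma y\psi_j(x)\le\log(Q_0/a_{0,j})+3\tau$. The right side is nonnegative and has mean $O(\log n)$. The feature $-\psi_j$ gives a matching lower bound. Sum over the finitely many features in $g$. ∎

### A.2 The weights of the views

In all our couplings, the two runs take their examples from a pool of at most $2n$ i.i.d. examples, in orders independent of the pool and the initialization. The initial pairs $(w_j,w_j')$ are i.i.d. over $j$. Put $\rho_0=\mathbb E[w_j^2w_j'^2]/3$ at initialization. This equals $1-2p/3$ if each parameter is redrawn with probability $p$.

For a pool example $i$ and $t\le n$, let $\alpha_i(t)=\gamma_s$ if $i$ caused an update of the first run at a step $s\le t$, and $\alpha_i(t)=0$ otherwise. Primes refer to the second run.

**Lemma A.2.** *There is an event $\mathcal E$ of probability $1-o(1)$ on which the following hold for both runs.*

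*(a) $\|b_t\|_\infty\le n^{0.1}$ for all $t\le n$.*

*(b) For all $s,t\le n$,*
$$\langle b_s,b_t'\rangle=(1+O(n^{-3}))\;3m\rho_0\prod_i\big(1+\alpha_i(s)\alpha_i'(t)\big).$$
*The same holds, with $\rho_0=1$, for a run paired with itself.*

*(c) No example ever causes two updates.*

*Proof.* (a) We have $M_ty_t=(y_t-h_{t-1}(x_t,z_t))/2$. The label is independent of $z_{t,j}$, and $h_{t-1}$ is non-decreasing in $z_j$. Therefore $\mathbb E[M_ty_tz_{t,j}\mid\text{past}]\le0$.

Fix $q\ge1$. Since $(1+x)^q\le1+qx+q^2x^2$ for $|qx|\le1$, the process $b_{t,j}^q\exp(-q^2\sum_{s\le t}\gamma_s^2)$ is a nonnegative supermartingale. The maximal inequality gives
$$\mathbb P\big(\max_{t\le n}b_{t,j}>n^{0.1}\big)\le n^{-0.1q+o(1)}.$$
Take $q=10(A+1)$ and sum over $j$.

(b) Condition on the orders and labels. There are at most $4^n$ possible pairs of vectors $(\alpha,\alpha')$. Fix one, and put
$$\zeta_j=b_{0,j}\prod_i(1+\alpha_iy_iz_{i,j}),$$
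with $\zeta_j'$ defined likewise. The pairs $(\zeta_j,\zeta_j')$ are i.i.d., and
$$\mathbb E\zeta_j\zeta_j'=3\rho_0\prod_i(1+\alpha_i\alpha_i')\ge1 .$$
For each fixed $q$, the $q$-th moments of $\zeta_j$ and $\zeta_j'$ are $O(\exp(q^2\tau))=n^{o(1)}$. Capping both variables at $n^{0.1}$ therefore changes the mean of their product by at most $n^{-4}$.

By Hoeffding's inequality, the average of the capped products is within $n^{-3}$ of its mean, except with probability at most $2\exp(-2mn^{-6.4})\le2\exp(-n^{1.6})$. Take a union bound over $(\alpha,\alpha')$. By (a), the cap is inactive for the vectors that actually occur.

(c) Consider the moment just after the first repeated update. Each example is unused, or was first used with its first-epoch step, or was first used with step $\gamma_n$. One example was used again, with step $\gamma_n$. There are at most $n3^n$ such histories.

For a fixed history, the resulting weights $b_j$ are i.i.d., with moments $n^{o(1)}$. Because of the repeated factor, their mean is at least $1+\gamma_n^2\ge1+c^2/n$. Capping only lowers the weights. So the argument in (b) gives, with probability $1-o(1)$,
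$$\|b\|_1\ge m(1+c^2/n-2n^{-3})$$
for all these histories at once. By Chebyshev's inequality, $Q_0\le m(1+n^{-3})$ with probability $1-o(1)$. A repeated update would thus contradict $Q\le Q_0$. ∎

Part (c) proves that training stops after at most $n$ updates. We record further consequences, all valid on $\mathcal E$ and uniform in $t\le n$. By (a) and (b),
$$\|\bar b_t\|_2=1-O(n^{-3}),\qquad\|b_t\|_\infty\le n^{-3}\|b_t\|_2 .\tag{2}$$
Since $(1+\alpha^2)(1+\alpha'^2)=(1+\alpha\alpha')^2+(\alpha-\alpha')^2$, the cosine between $b_t$ and $b_t'$ is $\exp(-S_t)+O(n^{-3})$, where
$$S_t=-\log\rho_0+\frac12\sum_i\log\left(1+\Big(\frac{\alpha_i(t)-\alpha_i'(t)}{1+\alpha_i(t)\alpha_i'(t)}\Big)^2\right).\tag{3}$$
Within one run, the cosine between $b_t$ and $b_n$ is $\prod_{t<s\le n}(1+\gamma_s^2M_s)^{-1/2}+O(n^{-3})$. Hence $\|\bar b_n-\bar b_t\|_2^2\le\sum_{t<s\le n}\gamma_s^2+O(n^{-3})$, and
$$\frac1n\sum_{t<n}\|\bar b_n-\bar b_t\|_2^2\le5c^2 .\tag{4}$$

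**Gaussian approximation.** We use the following theorem of Bentkus (2005). Let $V_j$ be independent centered vectors in $\mathbb R^k$ whose sum has identity covariance. Then the probability that the sum lies in any given convex set is within $O(k^{1/4}\sum_j\mathbb E\|V_j\|^3)$ of its standard Gaussian value. Together with (2), this gives three facts on $\mathcal E$.

- **(G1)** The distribution function of $\langle\bar b_t,Z\rangle$ is within $O(n^{-3})$ of $\Phi$. Its Wasserstein-1 distance from $N(0,1)$ is therefore $o(1)$, since second moments are at most one.
- **(G2)** Let $b_t,b_t'$ have cosine $\rho<1$. Quadrant probabilities of $(\langle\bar b_t,Z\rangle,\langle\bar b_t',Z\rangle)$ are within $O(n^{-3}/\sqrt{1-\rho})$ of those of standard Gaussians with correlation $\rho$.
- **(G3)** For any threshold $s$, vector $b$ and $r>0$, the signs of $s+\langle\bar b_t,Z\rangle$ and $s+\langle b,Z\rangle$ differ with probability at most $r+O(n^{-3})+\mathbb P(|\langle\bar b_t-b,Z\rangle|\ge r)$.

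### A.3 The limiting vote

**Lemma A.3.** *There is a function $v_*$ such that $\mathbb E(v(g)-v_*)^2\le8(L(g)-L_*)$ for all $g\in\mathcal G$. For complete features, $v_*=\mu$. In all cases, $d_*/2\le e_*\le d_*+0.023$.*

*Proof.* Write $L(g)=\frac12\mathbb E[\Psi(g)-Yg]$ with $\Psi(s)=\mathbb E|s+\xi|$. Then $\Psi'=v$ and $0<\Psi''\le\kappa:=\sqrt{2/\pi}<1$. A convex function with 1-Lipschitz derivative satisfies
$$\Psi(s)\ge\Psi(\bar s)+v(\bar s)(s-\bar s)+\tfrac12(v(s)-v(\bar s))^2 .$$
Apply this at $s=g(x)$ and at $s=g'(x)$, with $\bar s$ their midpoint. Adding and taking expectations gives
$$\tfrac18\mathbb E(v(g)-v(g'))^2\le L(g)+L(g')-2L_* .$$
So $v(g)$ is Cauchy along minimizing sequences, and the first claim follows.

For all real $\lambda$,
$$L_*\le L(g+\lambda\psi_j)\le L(g)+\tfrac\lambda2\mathbb E[(v(g)-Y)\psi_j]+\tfrac{\lambda^2}4 .$$
Letting $L(g)\to L_*$ forces $\mathbb E[(v_*-\mu)\psi_j]=0$. This proves the second claim.

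Pointwise, $1-Yv_*\ge1-|v_*|\ge(1-v_*^2)/2$. Hence $e_*\ge d_*/2$.

For the upper bound, replace each $g$ in a minimizing sequence by its best multiple $\lambda g$ with $\lambda\in[0,1]$. Writing $v=v(g)$, we then have $\mathbb E[(v-Y)g]\le0$. Now
$$(v-Y)v=\kappa(v-Y)g+(Y-v)(\kappa g-v),$$
and $\kappa g-v$ has the sign of $g$. Taking expectations and passing to the limit,
$$e_*-d_*=\tfrac12\mathbb E[(v_*-Y)v_*]\le\max_{s\ge0}\tfrac12(1-v(s))(\kappa s-v(s)).$$
The function being maximized is log-concave, as a product of a Gaussian tail and $\kappa\int_0^s(1-\exp(-r^2/2))\,dr$. Its maximum is $0.0225\ldots$, attained near $s=1.375$. ∎

## Appendix B: Analysis of One Run

Let $h_t^*=\mathrm{sign}(s_*(x)+\langle\bar b_t,z\rangle)$. By (G1), $\mathtt{TestErr}(h_t^*)=e_*+o(1)$ on $\mathcal E$. We show that the final classifier is close to $h_n^*$.

### B.1 The first epoch

Fix $\varepsilon>0$ and $g\in\mathcal G$ with $L(g)\le L_*+\varepsilon$. Define the actual margin and a reference margin at step $s$ by
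$$k_s=y_s\big(g_{s-1}(x_s)+\langle\bar b_{s-1},z_s\rangle\big),\qquad\hat k_s=y_s\big(g(x_s)+\langle\bar b_{s-1},z_s\rangle\big).$$
Let $I_s$ indicate that their signs differ.

**Lemma B.1.** *For large $n$ and all $t\in[\log^5n,\,n]$,*
$$\mathbb EB_t\le8\varepsilon t\gamma_t,\qquad\sum_{s\le t}\mathbb E[|\hat k_s|I_s]\le8\varepsilon t,\qquad\sum_{s\le t}\mathbb EI_s\le9\sqrt\varepsilon\,t .\tag{5}$$
*Consequently,*
$$\max_{\log^5n\le t\le n}\ \frac1t\sum_{s<t}\mathbb E\,\mathtt{Dis}(h_s,h_s^*)\to0 .\tag{6}$$

*Proof.* Checking the cases $M_s=0$ and $M_s=1$ gives $|\hat k_s|I_s=(\hat k_s)_-+M_s\hat k_s$ and $(k_s)_-+M_sk_s=0$. Subtracting,
$$|\hat k_s|I_s=(\hat k_s)_--(k_s)_-+M_sy_s(g-g_{s-1})(x_s).$$
By (1) and $\sigma_s\ge\sigma_{s-1}$, we have $B_s-B_{s-1}\le\gamma_sM_sy_sg_{s-1}(x_s)$. With Lemma A.1, this yields
$$B_t+\sum_{s\le t}\gamma_s|\hat k_s|I_s\le B_0+K_g+\sum_{s\le t}\gamma_s\big((\hat k_s)_--(k_s)_-\big).$$

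Let $W_s$ be the Wasserstein-1 distance of $\langle\bar b_{s-1},Z\rangle$ from $N(0,1)$. Given the past, the last bracket has mean at most
$$L(g)-L(g_{s-1})+2W_s\le\varepsilon+2W_s .$$
Always $W_s\le2$, so (G1) gives $\mathbb EW_s=o(1)$ uniformly in $s$. Also $\mathbb EB_0=O(n/\sqrt m)$, and $\mathbb EK_g=o(\Gamma_t)$ because $\Gamma_t\ge\log^{3/2}n$. Hence
$$\mathbb EB_t+\sum_{s\le t}\gamma_s\mathbb E[|\hat k_s|I_s]\le2\varepsilon\Gamma_t\le8\varepsilon t\gamma_t .$$
This proves the first two bounds. The third follows from
$$I_s\le\mathbf 1[|\hat k_s|\le\sqrt\varepsilon]+|\hat k_s|I_s/\sqrt\varepsilon,$$
since (G1) gives $\mathbb P(|\hat k_s|\le\sqrt\varepsilon)\le\sqrt\varepsilon$.

Finally, (G1) gives
$$\mathbb E\,\mathtt{Dis}(h_{s-1},h_{s-1}^*)\le\mathbb EI_s+\tfrac12\mathbb E|v(g)-v_*|+o(1).$$
Apply Lemma A.3 and let $\varepsilon\to0$ to obtain (6). ∎

### B.2 The later epochs

Let $U$ be the set of examples that cause updates in the first epoch, and $V$ the set of those that cause updates later. On $\mathcal E$ these sets are disjoint.

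**Lemma B.2.** $|V|/n\to0$.

*Proof.* Keep $\varepsilon$ and $g$ as above, and write $\gamma=\gamma_n$. Put
$$\chi_j=\prod_{i\in V}(1+\gamma y_iz_{i,j})-1-\gamma\sum_{i\in V}y_iz_{i,j}.$$
Since $Q$ does not increase, $\|b\|_1$ grows by at most $\|a_n\|_1$ after step $n$. Dividing by $\sigma_n$, we get on $\mathcal E$
$$\gamma\sum_{i\in V}y_i\langle\bar b_n,z_i\rangle+\sum_j\bar b_{n,j}\chi_j\le B_n .\tag{7}$$

*The remainder is small.* Fix disjoint candidate sets $U,V$. Condition on the initialization and on the examples in $U$, which determine the candidate vector $b_n$. The $\chi_j$ are then independent and centered, with
$$\chi_j\ge-\sqrt n,\qquad\mathbb E\chi_j^2=(1+\gamma^2)^{|V|}-1-|V|\gamma^2\le16c^4 .$$
If $\|b_n\|_\infty\le n^{-3}\|b_n\|_2$, the one-sided Bernstein inequality gives
$$\mathbb P\Big(\sum_jb_{n,j}\chi_j<-12c^2\sqrt n\,\|b_n\|_2\Big)\le\exp\Big(-\frac{144c^4n}{32c^4+8c^2n^{-2}}\Big)\le\exp(-4n).$$
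There are $3^n$ candidate pairs. After removing an event of probability $o(1)$ from $\mathcal E$, the remainder in (7) is thus at least $-12c^2\sqrt n$.

Lemma A.1 gives $\gamma\sum_{i\in V}y_ig(x_i)\le2K_g$. Adding this to (7), we obtain $\sum_{i\in V}\hat k_i\le T_1+T_2$, where
$$T_1=\frac{B_n+2K_g+12c^2\sqrt n}{\gamma},\qquad T_2=\sum_{i\notin U}|\langle\bar b_n-\bar b_{i-1},z_i\rangle| .$$
By (5), $\mathbb ET_1\le8\varepsilon n+o(n)$.

*Margins drift little.* The run that skips step $i$ is independent of $z_i$ through step $n$. It coincides with the actual run when $i\notin U$. Hence, with the convention $0/0=0$,
$$\mathbb E\left[\mathbf 1[i\notin U]\,\frac{\langle\bar b_n-\bar b_{i-1},z_i\rangle^2}{\|\bar b_n-\bar b_{i-1}\|_2^2}\right]\le1 .$$
Cauchy–Schwarz and (4) now give $\mathbb E[T_2\mathbf 1_{\mathcal E}]\le\sqrt5\,cn=o(n)$.

*Counting.* For $i\notin U$ we have $I_i=\mathbf 1[\hat k_i<0]$, and so
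$$\sqrt\varepsilon\le\hat k_i+|\hat k_i|I_i+\sqrt\varepsilon\,\big(I_i+\mathbf 1[|\hat k_i|\le\sqrt\varepsilon]\big).$$
Sum over $i\in V$, and extend the sums of the nonnegative terms to all $i\le n$. By (5),
$$\sqrt\varepsilon\,\mathbb E[|V|\mathbf 1_{\mathcal E}]\le26\varepsilon n+o(n).$$
Since $\varepsilon$ is arbitrary, the lemma follows. ∎

### B.3 The final classifier

**Proposition B.3.** *If the features are complete or $|\mu(X)|<1$ almost surely, then $\mathtt{Dis}(h,h_n^*)\to0$.*

*Proof.* Apply (G3) with $r=\sqrt c$, Chebyshev's inequality and (4). Together with (6), they give
$$\frac1n\sum_{i\le n}\mathtt{Dis}(h_{i-1},h_n^*)\to0 .\tag{8}$$
The sum $|U|-\sum_i\mathtt{TestErr}(h_{i-1})$ has martingale increments and variance at most $n$. Therefore $|U|/n\to e_*$, and $e_*<1$ by Lemma A.3.

Let $\mathcal A_i$ be the set of labeled inputs that $h_{i-1}$ classifies correctly. Condition on the initialization, on $U$, and on the examples in $U$. These determine every $\mathcal A_i$. The only constraints on the other examples are that example $i$ lies in $\mathcal A_i$. So they are conditionally independent, with laws $\mathscr D(\cdot\mid\mathcal A_i)$.

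For a fixed set $V_0$ disjoint from $U$, let $h^{V_0}$ result from applying one update of step size $\eta_n$ for each example in $V_0$ to the weights at time $n$. Updates commute, so $h=h^V$ on $\mathcal E$. Condition also on the examples in $V_0$. The probability that $h^{V_0}$ is right on all remaining examples is at most
$$\exp\Big(-\sum_{i\notin U\cup V_0}\mathscr D\big(\mathcal A_i\cap\{h^{V_0}\text{ wrong}\}\big)\Big).$$
For $\delta<1/2$, there are at most $\exp(nH(\delta))$ sets of size at most $\delta n$, where $H$ is the binary entropy in nats. By a union bound, except with probability $\exp(-\delta n)$, the sum above is at most $(H(\delta)+\delta)n$ for every such set whose classifier fits the data.

The classifier $h$ fits the data. By Lemma B.2, and since $\delta$ is arbitrary,
$$\frac1n\sum_{i\notin U\cup V}\mathscr D(\mathcal A_i\cap\{h\text{ wrong}\})\to0 .$$
By (8), we may replace each $\mathcal A_i$ by $\{h_n^*\text{ right}\}$. The number of terms divided by $n$ tends to $1-e_*>0$. Hence
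$$\mathscr D(h_n^*\text{ right},\ h\text{ wrong})\to0 .$$

At an input where $h\ne h_n^*$, this event has conditional probability $(1+\mu h_n^*)/2$. So for every $\delta>0$,
$$\mathtt{Dis}(h,h_n^*)\le\frac{\mathscr D(h_n^*\text{ right},\ h\text{ wrong})}{\delta}+\mathscr D\Big(\frac{1+\mu h_n^*}2<\delta\Big).$$
By (G1), the last term tends to
$$\sum_\pm\mathbb E\Big[\frac{1\pm v_*}2\,\mathbf 1\Big[\frac{1\pm\mu}2<\delta\Big]\Big].$$
This is at most $2\delta$ if $v_*=\mu$, and it is always at most $\mathbb P(|\mu|>1-2\delta)$. Under either hypothesis it vanishes as $\delta\to0$. ∎

## Appendix C: Analysis of Two Runs, and Proof of Theorem 4.1

Lemma A.2(c) and Proposition B.3 prove part 1. Lemma A.3 proves part 3. For every coupling we also have
$$\mathtt{Dis}(h,h')-\Delta(\exp(-S_n))\to0 .\tag{9}$$
To see this, replace each final classifier using Proposition B.3. If the cosine between $b_n$ and $b_n'$ is at most $1-1/n$, apply (G2) and (3). Otherwise both terms are $o(1)$, by (G3) and the continuity of $\Delta$.

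It remains to study $S_n$. We will use the following consequence of splitting a sum into dyadic blocks. If $x_t\in[0,1]$ and $\frac1t\sum_{s\le t}x_s\to0$ uniformly over $\log^5n\le t\le n$, then
$$\sum_{t\le n}x_t/t=o(\log n).\tag{10}$$

### C.1 Necessity

By (3), $S_n\le\log3+\tau$. If $\Lambda_n$ is bounded along a subsequence, so is $S_n$. Since $\Delta$ is strictly decreasing, (9) then keeps the disagreement bounded away from $d_*$ along that subsequence.

### C.2 Independent orders or independent data

We have
$$\sum_i\alpha_i(n)^2=\sum_{t\le n}\gamma_t^2M_t=\sum_{t\le n}\gamma_t^2\,\mathtt{TestErr}(h_{t-1})+O_P(c^2),$$
because the difference is a martingale sum with variance at most $\sum_t\gamma_t^4=O(c^4)$. Since $\gamma_t^2=(4+o(1))c^2/t$, equations (6) and (10) show that this quantity is $(4e_*+o_P(1))\Lambda_n$. The same holds for the second run.

The cross term $\sum_i\alpha_i(n)\alpha_i'(n)$ is zero for independent data. For independent orders of the same data, its mean is at most $\Gamma_n^2/n\le16c^2$. Hence (3) gives
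$$S_n=-\log\rho_0+(4e_*+o_P(1))\Lambda_n .$$
With (9), this proves part 4. Since $e_*\ge d_*/2>0$, it also proves that $\Lambda_n\to\infty$ is sufficient for every source except `DiffInit`.

### C.3 The same order

Assume $\Lambda_n\to\infty$. When both runs see the same example at step $t$, exactly one updates if and only if they disagree on it. So (3) gives
$$S_t-S_{t-1}=\tfrac12\log(1+\gamma_t^2)\,\mathbf 1[\text{disagreement at step }t].\tag{11}$$

**Most steps offer a chance to disagree.** Since $d_*>0$, there are constants $r_0>1$ and $q>0$ with $\mathbb P(|s_*(X)|\le r_0-1)\ge2q$. Call step $t$ *good* if $\mathbb P_X(|g_{t-1}(X)|\le r_0)\ge q$. On $\mathcal E$, any other step satisfies
$$\mathtt{Dis}(h_{t-1},h_{t-1}^*)\ge q\,(\Phi(r_0)-\Phi(r_0-1))-o(1).$$
By (6), the expected fraction of steps up to $t$ that are not good tends to zero, uniformly over $\log^5n\le t\le n$. Fix $\delta\in(0,1)$ and put $t_1=\lceil n^{1-\delta}\rceil$. Then (10) gives
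$$\sum_{\substack{t_1<t\le n\\ t\text{ good}}}\gamma_t^2\ge(\delta-o_P(1))\Lambda_n\to\infty .\tag{12}$$

Let $\xi,\xi'$ be standard Gaussians with correlation $\rho\in[0,1)$. For $|s|\le r_0$ and any $s'$, conditioning on $\xi'$ gives
$$\mathbb P\big(\mathrm{sign}(s+\xi)\ne\mathrm{sign}(s'+\xi')\big)\ge\mathbb E\,\Phi\Big(-\frac{|s+\rho\xi'|}{\sqrt{1-\rho^2}}\Big)\ge\kappa_0\sqrt{1-\rho},$$
where $\kappa_0>0$ depends only on $r_0$. For the last inequality, restrict to $|s+\rho\xi'|\le\sqrt{1-\rho^2}$ if $\rho\ge\frac12$, and to $|\xi'|\le1$ otherwise.

If $S_{t-1}\ge n^{-2}$, the cosine $\rho$ between $b_{t-1}$ and $b'_{t-1}$ satisfies $1-\rho\ge\frac13\min(1,S_{t-1})$ on $\mathcal E$. The error in (G2) is then $o(\sqrt{1-\rho})$. So there is a constant $\kappa_1>0$ such that, on $\mathcal E$, every good step with $S_{t-1}\ge n^{-2}$ satisfies
$$\mathbb P(\text{disagreement at step }t\mid\text{past})\ge\kappa_1\min(1,\sqrt{S_{t-1}}).\tag{13}$$

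**One early discrepancy is enough.** Let $\mathcal F=\{S_{t_1}\ge\gamma_{t_1}^2/4\}$, and suppose that the runs see the same examples at steps $t_1<t\le n$. We claim that for every $K\ge1$,
$$\mathbb P(\mathcal F\cap\{S_n\le K\})\to0 .\tag{14}$$
On $\mathcal F$ we have $S_{t-1}\ge\gamma_t^2/4\ge n^{-2}$ for $t>t_1$. By (11), a disagreement then raises $\sqrt S$ by at least
$$\sqrt{S_{t-1}+\gamma_t^2/4}-\sqrt{S_{t-1}}\ge\frac{\gamma_t^2}{10\sqrt{S_{t-1}}}.$$
Combine this with (13). On $\mathcal E\cap\mathcal F$, at a good step with $S_{t-1}\le K$, the conditional mean increase of $\sqrt S$ is at least $\kappa_1\gamma_t^2/(10\sqrt K)$.

All increments are nonnegative, and those made while $S_{t-1}\le K$ sum to at most $\sqrt{K+1}$. Therefore
$$\mathbb E\Big[\mathbf 1_{\mathcal E\cap\mathcal F\cap\{S_n\le K\}}\sum_{\substack{t_1<t\le n\\ t\text{ good}}}\gamma_t^2\Big]\le\frac{10(K+1)}{\kappa_1}.$$
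Together with (12), this proves (14).

**Redrawing parameters, $\beta<2$.** Here $S_0\ge\frac23n^{-\beta}\ge n^{-2}$. Choose $\delta<1-\beta/2$. By (13), on $\mathcal E$ every good step has conditional disagreement probability at least $\frac12\kappa_1n^{-\beta/2}$.

The conditional probabilities up to the first disagreement have a sum with mean at most one. On the other hand, with probability $1-o(1)$ at least half of the first $t_1$ steps are good, and $t_1n^{-\beta/2}\to\infty$. By Markov's inequality, a disagreement occurs by step $t_1$ with probability $1-o(1)$.

By (11), such a disagreement implies $\mathcal F$. So (14) gives $S_n\to\infty$, and (9) gives $\mathtt{Dis}(h,h')\to d_*$. The case $\beta=0$ is `DiffInit`.

**Redrawing parameters, $\beta>2$.** With probability $1-o(1)$, no $u_j$ is redrawn. Until the first disagreement the runs make the same updates, so $a_t=a_t'$. On $\mathcal E$, Lemma A.2(b) then gives
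$$\|b_t-b_t'\|_2^2=O(n^{-\beta}+n^{-3})\,\sigma_t^2 .$$
Apply (G3) with $b=b_t'/\sigma_t$ and $r=(n^{-\beta/2}+n^{-3/2})\log n$, and bound its last term by Hoeffding's inequality. Each step has conditional probability $o(1/n)$ of being the first disagreement. Hence $S_n=S_0=o(1)$ with probability $1-o(1)$, and (9) gives $\mathtt{Dis}(h,h')\to0$.

**Replacing one example.** If $J=1$, then (3) gives $S_{t_0}\ge\gamma_{t_0}^2/4$, so $\mathcal F$ holds and (14) applies. If $J=0$, the runs coincide through step $n$, so $S_n=0$. By (9), $\mathtt{Dis}(h,h')-Jd_*\to0$.

### C.4 The ensemble

For each of the five sources, $h$ and $h'$ are conditionally i.i.d. given what they share. Hence
$$\mathbb E(\tilde h-v_*)^2=\mathbb E[hh']-2\,\mathbb E[hv_*]+\mathbb Ev_*^2 .$$
When $\Lambda_n\to\infty$, we have $\mathbb E[hh']\to1-2d_*=\mathbb Ev_*^2$. Proposition B.3 and (G1) give $\mathbb E[hv_*]\to\mathbb Ev_*^2$. So the displayed quantity tends to zero.

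If $v_*=\mu=\mathbb E[Y\mid X,Z]$, Jensen's inequality gives
$$\mathbb E_{\mathscr D}\big|\mathbb E_{\mathscr D}[Y\mid\tilde h]-\tilde h\big|\le\mathbb E_{\mathscr D}|\mu-\tilde h|\to0 .$$
This completes the proof of Theorem 4.1, and with it the proofs of Theorems 3.1 and 3.2. ∎

## Appendix D: Proof of Corollary 4.2

**Cross-entropy.** Fix $n$, the data and the orders, and multiply the initialization by $\lambda$. The logistic update is the perceptron update with $\mathbf 1[yf\le0]$ replaced by $1/(1+\exp(yf))$.

The network is homogeneous, and almost surely there are no ties. By induction on $t$, each logistic iterate divided by $\lambda$ converges to the corresponding perceptron iterate as $\lambda\to\infty$. Whenever the perceptron runs stop, the stopping times agree for large $\lambda$, and the final predictions converge $\mathscr D$-almost everywhere. So we may choose $\lambda_n$ such that each logistic output has disagreement $o_P(1)$ with the corresponding perceptron output. All conclusions transfer.

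**Non-atomic inputs.** Fix $n$ and draw $N=3n$ examples, consisting of the pool and $n$ test examples. Since $X$ has no atoms, almost surely $\sum_ik_ix_i\ne0$ for every nonzero $k\in\mathbb Z^N$.

Given the inputs, the $k$-th Fourier coefficient of the phase vector $(\Omega\langle\omega_j,x_i\rangle\bmod2\pi)_{i\le N}$ is
$$\exp\Big(-\tfrac12\Omega^2\Big\|\sum_ik_ix_i\Big\|^2\Big),$$
which tends to zero as $\Omega\to\infty$. The phases thus converge in law to independent uniform variables, and the signs of their sines converge to independent uniform signs.

The $m$ units are conditionally independent, and the array of signs takes finitely many values. So the joint law of $(x_i,z(x_i),y_i)_{i\le N}$ converges to $\mathscr D^N$ in total variation. Choose $\Omega_n$ so that the distance is at most $1/n$.

In both models, $\mathtt{TestErr}(h)$, $\mathtt{Dis}(h,h')$ and the test mean of $hv_*$ are within $O_P(n^{-1/2})$ of their averages over the $n$ test examples. The conclusions about these quantities and about stopping therefore transfer. The computation in Section C.4 then gives the conclusions about the ensemble. ∎
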